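\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb E}
\newcommand{\bQ}{\mathbb Q}
\newcommand{\bX}{\mathbb X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\A}{\mathrm A}
\newcommand{\B}{\mathrm B}
\newcommand{\cco}{\overline{\operatorname{co}}\,}
\DeclareMathOperator{\dist}{dist}

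\title{Eliciting Any Property of Dynamic Risk Aversion\\ with a Single Binary Choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine what a robo-advisor can learn from one choice between two multi-period loss streams. The client has an unknown cost function, an unknown discount factor, and an unknown law-invariant convex risk measure that is applied recursively. Under mild conditions, we prove that any two disjoint compact sets of risk-averse clients are separated by a single question. When risk-neutral clients are also allowed, the only obstruction is a convex hull condition on those who share a discount factor. As a result, $\lceil\log_2L\rceil$ questions fixed in advance identify any one of $L$ risk-averse candidates, and the number of questions needed for a compact risk-averse class equals its metric entropy. For uniformly risk-averse clients with bounded spectral risk measures, we construct a fixed list of $N$ questions, of horizon $O(\log N)$, that attains the optimal error $N^{-2}$ and tolerates polynomially small imprecision. For the corresponding class of coherent risk measures, the optimal error is of order $(\log N)^{-2}$.

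\medskip
\noindent\textsc{Keywords:} robo-advising, inverse reinforcement learning, design of experiments, dynamic risk measures, metric entropy, preference aggregation
\end{abstract}

\section{Introduction}\label{sec:intro}

A robo-advisor has to turn a few answers from a non-expert client into a quantitative description of that client's attitude to risk. Inverse reinforcement learning (IRL) treats this as an inference problem: the advisor designs environments, observes the client's choices, and recovers the objective behind them. Cheng, Coache and Jaimungal \cite{CCJ} develop this approach for binary-choice questions and for clients described by a cost function and a spectral risk measure (SRM). They show that any two such clients are told apart by some question. Under a Lipschitz condition, they also show that $N$ interactively designed one-period questions give an error of order $N^{-1/2}$, up to a logarithm.

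Telling clients apart two at a time says little about how much one answer can convey. Section~7.1 of \cite{CCJ} therefore asks whether one question can distinguish a whole set of risk aversions from its complement. If this were always possible, the advisor could put any yes-or-no query to a client who is unable to describe her own preferences, and questionnaire design would become a coding problem. For one-period questions it is not possible. If two clients differ only in their SRMs and make the same choice, then so does the client with the average SRM. However, \cite{CCJ} also introduces an infinite-horizon model, in which the risk measure is applied recursively with an unknown discount factor. The convergence rate for that model is left open.

We show that for recursive risk-averse clients the answer is positive, for general law-invariant convex risk measures. The reason is that such a client evaluates small side payments as if a coin were biased towards the branch she likes less. If she faces many coins, she is nearly certain, in this risk-adjusted sense, that the frequencies of heads will take values that encode her own preferences. A distant side payment that depends on these frequencies is then, for her, a bet on her own type, and she takes the correct side. The coins in fact carry no information about her, and they never need to be tossed.

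Our contributions are as follows.
\begin{itemize}
\item Identifiability: Theorem~\ref{thm:main}, our main result, gives a necessary and sufficient condition for two compact sets of clients to be separated by one binary question. The condition involves only their risk-neutral members. No smoothness of the cost or of the risk measure is needed.
\item Questionnaires without interaction: A fixed list of $\lceil\log_2L\rceil$ questions identifies any one of $L$ risk-averse candidates (Corollary~\ref{cor:finite}). For every compact risk-averse class, Theorem~\ref{thm:entropy} gives the exact number of questions needed for a prescribed accuracy. A random list of that size, drawn in advance, succeeds with probability as close to one as desired.
\item Aggregation: No risk-averse profile outside a compact group respects all the unanimous choices of that group (Corollary~\ref{cor:pareto}).
\item Quantitative rates: For uniformly risk-averse SRMs, sets of $L$ candidates at distance $\varepsilon$ are separated with horizon $O(\log(L/\varepsilon))$ and distinguishing power polynomial in $\varepsilon/L$ (Theorem~\ref{thm:power}). Theorems~\ref{thm:spectral} and~\ref{thm:coherent} give the optimal rates $N^{-2}$ and $(\log N)^{-2}$ for spectral and coherent risk measures, with the cost and the discount factor unknown.
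\end{itemize}

Our questions are finite probability trees, that is, Markov chains in which several states may carry the same loss. This is a wider format than the three-state chains of \cite{CCJ}, and Remark~\ref{rem:format} shows that some widening is necessary. The results describe what the recursive model makes possible. We do not claim that people can evaluate large trees.

Section~\ref{sec:pre} sets up the model, and Section~\ref{sec:aux} introduces the quantities used in the analysis. Section~\ref{sec:iden} contains the main theorem. Sections~\ref{sec:power} and~\ref{sec:rate} treat distinguishing power and convergence rates. Section~\ref{sec:disc} extends the main theorem beyond convexity and lists open problems, and Section~\ref{sec:concl} concludes. Earlier work is reviewed in Appendix~\ref{app:related}, and the longer proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}\label{sec:pre}

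\paragraph{Main goal.} Given two sets of possible clients, we look for one question to which everyone in the first set answers A and everyone in the second answers B.

\paragraph{Notations.} Random variables are bounded and live on a standard atomless probability space. We write $\one_p$ for the indicator of an event of probability $p$, $F_Z^{-1}$ for the quantile function of $Z$, and $\cco$ for the closed convex hull. Distances between vectors, and between functions, are taken in the supremum norm.

\paragraph{Convex risk measures.} A \emph{risk measure} is a functional $\rho$ that is monotone, convex, law-invariant and cash-additive, meaning $\rho(Z+a)=\rho(Z)+a$, with $\rho(0)=0$. It is \emph{coherent} if it is also positively homogeneous. Every risk measure is $1$-Lipschitz for the supremum norm and respects the convex order; see \cite[Section 4.5]{FS} and \cite{JST}. In particular,
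\begin{equation}\label{eq:cx}
\rho(Z)\ge\bE Z\ \text{ for all }Z,\qquad \rho(Z)\le\rho(\one_{\bE Z})\ \text{ if }0\le Z\le1.
\end{equation}
We identify two risk measures that agree on $[0,1]$-valued variables. We call $\rho$ \emph{risk-neutral} if $\rho=\bE$, and \emph{risk-averse} otherwise. We write $h(p):=\rho(\one_p)$.

An SRM \cite{Acerbi} has the form $\rho(Z)=\int_0^1\sigma(\alpha)F_Z^{-1}(\alpha)\,d\alpha$, where the spectrum $\sigma$ is a nondecreasing probability density. In this case $h(p)=\int_{1-p}^1\sigma$ is concave, and $\rho(Z)=\int_0^1h(\mathbb P(Z>z))\,dz$ for $0\le Z\le1$.

\paragraph{Risk aversion modeling.} The outcomes form a compact metric space $\bX$, possibly finite, with a known best outcome $x_0$ and a known worst outcome $x_*$. A \emph{profile} is a triple $\theta=(C,\rho,\gamma)$. Here $C:\bX\to[0,1]$ is a continuous cost with $C(x_0)=0$ and $C(x_*)=1$, $\rho$ is a risk measure, and $\gamma\in(0,1)$ is a discount factor. All profiles satisfy the following.

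\begin{assumption}\label{ass:basic}
\textup{(i)} For each $t\in[0,1]$, the map $p\mapsto\rho(t\one_p)$ is continuous on $[0,1]$. \textup{(ii)} Either $\rho$ is coherent, or $\gamma\ge1/2$.
\end{assumption}

Part (i) holds for all SRMs, with bounded spectrum or not, and for entropic risk measures. It excludes the essential supremum. Part (ii) ensures that the loss streams below expose all of $\rho$.

A \emph{plan} of length $0$ is empty and has value $0$. A plan $P$ of length $T\ge1$ is a finitely supported law of a pair $(X,P')$, where $X\in\bX$ and $P'$ is a plan of length $T-1$. Its value is
\begin{equation}\label{eq:value}
v_\theta(P):=\rho\big((1-\gamma)C(X)+\gamma\,v_\theta(P')\big)\in[0,1-\gamma^T].
\end{equation}
Thus a plan is a Markov chain on the nodes of a finite tree, absorbed at a loss-free state after $T$ periods. Up to the change of units by $1-\gamma$, \eqref{eq:value} is the recursion of \cite{Rus} used in \cite[Appendix B.11]{CCJ}.

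Let $P*R$ be the plan that follows $P$ and then $R$. If $P$ has length $T$, then cash-additivity and induction give
\begin{equation}\label{eq:concat}
v_\theta(P*R)=v_\theta(P)+\gamma^Tv_\theta(R).
\end{equation}
To \emph{wait} for $w$ periods means to receive $x_0$ in each of them. Waiting at the end of a plan does not change its value, so we pad plans to a common length when needed. A \emph{branch} is a plan concentrated on one pair $(x,P')$. A finite lottery over branches of equal length is again a plan.

\paragraph{Questioning.} A \emph{question} is a pair $G=(P^\A,P^\B)$ of plans of equal length, and this length is its \emph{horizon}. The client picks an option of smallest value and breaks ties arbitrarily. A questionnaire is \emph{interactive} if each question may depend on earlier answers. Otherwise it is a \emph{fixed list}.

\section{Auxiliary quantities}\label{sec:aux}

\subsection{Distance between profiles}

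We use
\[
d(\theta,\theta'):=\max\big\{\|C-C'\|_\infty,\ \cU(\rho,\rho'),\ |\gamma-\gamma'|\big\},\qquad \cU(\rho,\rho'):=\sup_{0\le Z\le1}|\rho(Z)-\rho'(Z)|.
\]
For SRMs, $\cU(\rho,\rho')=\|h-h'\|_\infty$ is the distance of \cite{CCJ}. Let $e_T$ be the supremum of $|v_\theta-v_{\theta'}|$ over plans of length $T$. Then \eqref{eq:value} gives $e_T\le3d(\theta,\theta')+\gamma e_{T-1}$, so that for every plan
\begin{equation}\label{eq:lip}
|v_\theta(P)-v_{\theta'}(P)|\le\frac{3\,d(\theta,\theta')}{1-\gamma}.
\end{equation}

\subsection{Gap and distinguishing power}

The \emph{gap} of a question is the continuous function
\[
D_G(\theta):=v_\theta(P^\B)-v_\theta(P^\A)\in(-1,1).
\]
It is positive exactly when A is strictly preferred. We say that $G$ \emph{separates $\cA$ from $\cB$} if $D_G>0$ on $\cA$ and $D_G<0$ on $\cB$. Its \emph{distinguishing power} is then
\[
\Psi(G,\cA,\cB):=\inf_{\theta\in\cA\cup\cB}|D_G(\theta)|.
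\]
For two singletons, \cite{CCJ} uses the geometric mean of the two absolute gaps, which is at least $\Psi$. We write $G_+$ for the one-period question with sure outcomes $x_0$ under A and $x_*$ under B, and $G_-$ for its reverse. Their gaps are $\pm(1-\gamma)$.

\subsection{Coins and perceived probabilities}

For $t\in[-1,1]$ let $\phi_{\rho,p}(t):=\rho(t\one_p)$. This function is convex, nondecreasing and $1$-Lipschitz. For $t<0$ it equals $t+\rho(|t|\one_{1-p})$, and hence $\|\phi_{\rho,p}-\phi_{\rho',p}\|_\infty\le\cU(\rho,\rho')$. For $|t|<1$, let $\partial\phi_{\rho,p}(t)\subset[0,1]$ be the closed interval between its one-sided derivatives at $t$.

A \emph{coin} is a triple $\pi=(p,R_1,R_0)$, where $R_1$ and $R_0$ are branches of equal length. To \emph{play} it is to follow $R_1$ with probability $p$ (heads, recorded as $1$) and $R_0$ otherwise (recorded as $0$). This has value $v_\theta(R_0)+\phi_{\rho,p}(t_\pi(\theta))$, where
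\[
t_\pi(\theta):=v_\theta(R_1)-v_\theta(R_0)\in(-1,1).
\]
The slope of $\phi_{\rho,p}$ at $t_\pi(\theta)$ is the weight that the client gives to a small extra loss after heads. We therefore define her \emph{perceived probability} of heads, and its enlargement for $0<\eta<1-|t_\pi(\theta)|$, by
\[
I_\pi(\theta):=\partial\phi_{\rho,p}(t_\pi(\theta)),\qquad I_\pi^\eta(\theta):=\bigcup_{|s-t_\pi(\theta)|\le\eta}\partial\phi_{\rho,p}(s).
\]
Both are compact intervals. The next lemma shows that perceived probabilities combine like ordinary conditional probabilities. Its proof is in Section~\ref{pf:measure}.

\begin{lemma}\label{lem:measure}
Let $\pi_1,\dots,\pi_J$ be coins of total length $T$, let $w\in\mathbb N$, and let $G_\omega$, $\omega\in\{0,1\}^J$, be questions. Define a question $G$ as follows. Option $a\in\{\A,\B\}$ plays the coins in order, waits $w$ periods, and then follows option $a$ of $G_\omega$, where $\omega$ records the results of the coins.

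Suppose that $\eta:=\gamma^w<1-\max_j|t_{\pi_j}(\theta)|$. Then there is a probability $\bQ_\theta$ on $\{0,1\}^J$ such that
\[
D_G(\theta)=\gamma^{T+w}\,\bE_{\bQ_\theta}\big[D_{G_\omega}(\theta)\big]
\qquad\text{and}\qquad
\bQ_\theta(\omega_j=1\mid\omega_1,\dots,\omega_{j-1})\in I^\eta_{\pi_j}(\theta)\quad\text{for all }j.
\]
\end{lemma}

Here is a small instance.
\begin{center}
\fbox{\begin{minipage}{0.88\textwidth}
Take any two questions. A fair coin decides which option of the first you receive (heads means B). A second fair coin then does the same for the second. Much later, a fee may be due. Which rule do you prefer?

\smallskip
A. The fee is due if the coins differ.\qquad B. The fee is due if the coins agree.
\end{minipage}}
\end{center}
Consider a coherent client with $h(1/2)>1/2$ and strict preferences in both questions. Her perceived probability $q_i$ of heads for coin $i$ is $h(1/2)$ if she prefers A in question $i$, and $1-h(1/2)$ otherwise. For a long wait, the gap is a positive multiple of $(2q_1-1)(2q_2-1)$. She therefore chooses A exactly when her answers to the two original questions agree.

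\section{Identifiability}\label{sec:iden}

We begin with two profiles. Part (a) below extends the pairwise result of \cite[Section 8.2]{CCJ} to convex risk measures, for our wider class of questions. Part (b) says that a risk-averse profile is determined by its perceived probabilities. The proof is in Section~\ref{pf:pair}.

\begin{proposition}\label{prop:pair}
Let $\theta\ne\theta'$.
\begin{itemize}
\item[(a)] Some question $G$ satisfies $D_G(\theta)>0>D_G(\theta')$.
\item[(b)] If $\theta$ is risk-averse, some coin $\pi$ satisfies $I_\pi(\theta)\cap I_\pi(\theta')=\emptyset$.
\end{itemize}
\end{proposition}

For a set $\cA$ of profiles, let $\cA_\gamma:=\{C:(C,\bE,\gamma)\in\cA\}$ be the set of costs of its risk-neutral members with discount factor $\gamma$. The following is our main result. It is proved in Section~\ref{pf:main}.

\begin{theorem}\label{thm:main}
Let $\cA$ and $\cB$ be disjoint compact sets of profiles. A single question separates $\cA$ from $\cB$ if and only if
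\begin{equation}\label{eq:hull}
\cco\cA_\gamma\cap\cco\cB_\gamma=\emptyset\qquad\text{for every }\gamma\in(0,1).
\end{equation}
In particular, such a question exists whenever one of the two sets consists of risk-averse profiles.
\end{theorem}

For example, let $f$ be any continuous function on a compact risk-averse class, and let $\varepsilon>0$. Then one choice reveals the sign of $f(\theta)$ whenever $|f(\theta)|\ge\varepsilon$. The function $f$ need not have any relation to the values of plans.

\begin{remark}\label{rem:format}
The theorem fails for the formats of \cite{CCJ}. Let $\bX=\{x_0,x_1,x_*\}$ and $c:=C(x_1)$, and fix an SRM and a discount factor. An SRM is linear on variables that rank the states in the same way. The gap of a one-period question is therefore affine in $c$, and cannot separate $c=1/2$ from $c\in\{1/3,2/3\}$. The same holds for Markov chains whose states are the three outcomes, if $\gamma\le1/4$. Indeed, $(1-\gamma)/3\ge\gamma$, so the ranking of the states is the same for all $c\in[1/3,2/3]$, and the Bellman equation is linear.
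\end{remark}

\begin{corollary}\label{cor:finite}
For any $L$ distinct risk-averse profiles, a fixed list of $\lceil\log_2L\rceil$ questions identifies the client among them. No interactive questionnaire does so with fewer.
\end{corollary}

\begin{proof}
Give the profiles distinct binary words of length $\lceil\log_2L\rceil$, and apply Theorem~\ref{thm:main} to each digit. Conversely, $N$ questions have at most $2^N$ sequences of answers.
\end{proof}

\begin{remark}
The words may come from any error-correcting code. Suppose that each answer is reversed independently with probability $\tau<1/2$, and let $H_2$ be the binary entropy. Shannon's coding theorem \cite[Chapter 7]{CT} then gives a fixed list of $(1+o(1))\log_2L/(1-H_2(\tau))$ questions whose error probability tends to zero as $L\to\infty$.
\end{remark}

An advisor may also need one profile to stand for several, such as the members of a household or the candidates that survive a questionnaire. Say that $\theta$ \emph{respects unanimity} in $\cA$ if $D_G(\theta)\ge0$ whenever $D_G>0$ on $\cA$.

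\begin{corollary}\label{cor:pareto}
A profile $\theta=(C,\rho,\gamma)$ respects unanimity in a compact set $\cA$ if and only if either $\theta\in\cA$, or $\rho=\bE$ and $C\in\cco\cA_\gamma$.
\end{corollary}

\begin{proof}
It fails to respect unanimity exactly when some question separates $\cA$ from $\{\theta\}$. Apply Theorem~\ref{thm:main}.
\end{proof}

So a risk-averse profile obtained by averaging finitely many candidates, unless it is one of them, contradicts all of them at once in some dynamic choice.

\section{A polynomial lower bound on distinguishing power}\label{sec:power}

The proof of Theorem~\ref{thm:main} uses compactness and gives no explicit bound on the horizon or the gap. For coherent risk measures there is a second construction, which is exact and quantitative. Fix an integer $\lambda\ge2$ and a number $\kappa\in(0,1/4]$. Let $\cC$ be the set of coherent profiles such that
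\begin{equation}\label{eq:class}
\kappa\le\gamma\le1-\kappa,\qquad h(p)\le\lambda p\ \text{ for all }p,\qquad 2h(1/2)-1\ge\kappa.
\end{equation}
Let $\cS\subset\cC$ consist of the spectral ones. For an SRM, the second condition says that the spectrum is bounded by $\lambda$. The third keeps the client away from risk neutrality. From now on, $K$ denotes a positive constant that depends only on $\lambda$ and $\kappa$ and may change from line to line.

An \emph{expression of depth $0$} is, up to sign, one of the functions $0$, $1$, $\gamma$, $C(x)$ and $h(p)$ of the profile. If $f$ and $g$ have depth $\ell$, then $f+g$, $\max(f,g)$ and $\min(f,g)$ have depth $\ell+1$. Expressions of depth $\ell$ are closed under negation, and they also have depth $\ell+1$, since we may add $0$. A sum, maximum or minimum of $n$ terms adds $\lceil\log_2n\rceil$ to the depth. So does multiplication by the integer $n$.

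The next result, proved in Section~\ref{pf:gates}, shows that the client's own backward induction can be made to evaluate any expression.

\begin{proposition}\label{prop:gates}
There is a function $\chi:\cC\to[1/K,1]$ with the following property. For every expression $f$ of depth $\ell$, some question $G$ of horizon at most $2+K\ell$ satisfies
\[
D_G=(1-\gamma)\,\chi^\ell f\qquad\text{on }\cC.
\]
Every node of its two trees has at most two successors.
\end{proposition}

\begin{theorem}\label{thm:power}
Let $0<\varepsilon\le1/2$. Let $\cA,\cB\subset\cS$ be nonempty sets of at most $L$ profiles each, with $d(\theta,\theta')\ge\varepsilon$ for all $\theta\in\cA$ and $\theta'\in\cB$. Then some question $G$ of horizon at most $K\log(L/\varepsilon)$ separates $\cA$ from $\cB$, and
\[
\Psi(G,\cA,\cB)\ge(\varepsilon/L)^K.
\]
\end{theorem}

\begin{proof}
Let $n=\lceil3/\varepsilon\rceil$. For each pair $(\theta,\theta')\in\cA\times\cB$, one of the functions $f=\gamma$, $C(x)$ or $h(p)$ satisfies $|nf(\theta)-nf(\theta')|\ge3$. For a suitable sign and integer $j\in[0,n]$, the expression $f_{\theta\theta'}=\pm(nf-j)$ is then at least $1$ at $\theta$ and at most $-1$ at $\theta'$. The expression $\max_{\theta\in\cA}\min_{\theta'\in\cB}f_{\theta\theta'}$ has depth at most $K\log(L/\varepsilon)$. It is at least $1$ on $\cA$ and at most $-1$ on $\cB$. Apply Proposition~\ref{prop:gates}.
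\end{proof}

\begin{remark}
The trees have at most $(L/\varepsilon)^K$ nodes. By \eqref{eq:lip}, no question separates two profiles of $\cS$ at distance $\varepsilon$ with power above $3\varepsilon/\kappa$, so the dependence on $\varepsilon$ is optimal up to the exponent. The lower bound on the absolute power in \cite[Section 5]{CCJ}, which concerns one pair of profiles and one-period questions, is exponentially small in $1/\varepsilon$.
\end{remark}

\section{Convergence rates with and without interaction}\label{sec:rate}

A questionnaire for a class $\cK$ ends with an estimate $\hat\theta\in\cK$. Its \emph{error} is the supremum of $d(\hat\theta,\theta)$ over $\theta\in\cK$ and over all ways of breaking ties. Let $M_\cK(\varepsilon)$ be the least number of open balls of radius $\varepsilon$, centered in $\cK$, that cover $\cK$. The first result, proved in Section~\ref{pf:entropy}, says that binary choices are exactly as efficient as arbitrary yes-or-no queries about $\theta$.

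\begin{theorem}\label{thm:entropy}
Let $\cK$ be a nonempty compact set of risk-averse profiles, let $\varepsilon>0$, and put $N=\lceil\log_2M_\cK(\varepsilon)\rceil$.
\begin{itemize}
\item[(a)] The least number of questions with which a deterministic interactive questionnaire guarantees $d(\hat\theta,\theta)<\varepsilon$ on $\cK$ is exactly $N$.
\item[(b)] For every $\delta>0$ there is a random list of $N$ questions, drawn before any answer is seen, such that for every $\theta\in\cK$ we have $d(\hat\theta,\theta)<\varepsilon$ with probability at least $1-\delta$.
\end{itemize}
\end{theorem}

In the rest of this section we take $\bX=\{x_0,x_1,x_*\}$ and $c=C(x_1)\in[0,1]$, following \cite{CCJ}. Let $\cS^+\supset\cS$ be the class of spectral profiles obtained by dropping the last condition in \eqref{eq:class}. It contains risk-neutral profiles. For SRMs no randomization is needed, as the next theorem shows. Its proof is in Section~\ref{pf:spectral}.

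\begin{theorem}\label{thm:spectral}
Let $N\ge2$.
\begin{itemize}
\item[(a)] There is an explicit fixed list of $N$ questions, each of horizon at most $K\log N$, with error at most $KN^{-2}$ on $\cS$. The bound still holds if the client answers arbitrarily whenever $|D_G(\theta)|<N^{-K}$.
\item[(b)] Every deterministic interactive questionnaire with $N$ questions has error at least $N^{-2}/K$ on $\cS$.
\item[(c)] On $\cS^+$, error $KN^{-2}$ is attained by $N$ questions, all but $K\log N$ of which are fixed in advance. Every fixed list of $N$ questions has error at least $1/(2N+2)$ on $\cS^+$.
\end{itemize}
\end{theorem}

This determines the convergence rate for the infinite-horizon clients of \cite{CCJ} when questions are trees. Interaction does not improve the rate on $\cS$. It does on $\cS^+$, where it is needed only to locate the cost $c$.

Passing from spectral to coherent risk measures leaves the class identifiable, but makes it exponentially harder to learn. The proof is in Section~\ref{pf:coherent}.

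\begin{theorem}\label{thm:coherent}
For $N\ge2$, the optimal error on $\cC$ of a deterministic interactive questionnaire with $N$ questions lies between $(\log N)^{-2}/K$ and $K(\log N)^{-2}$. The upper bound is also attained by random lists, in the sense of Theorem~\ref{thm:entropy}(b).
\end{theorem}

\section{Discussion on extensions and future works}\label{sec:disc}

\subsection{Probability weighting without convexity}

Measured probability weighting functions are often inverse-S shaped, and the resulting functional is not convex. The main theorem covers such clients too, provided that their weighting is asymmetric. See Section~\ref{pf:nonconvex} for the proof.

\begin{proposition}\label{prop:nonconvex}
Enlarge the set of risk-averse profiles by allowing any $\rho$ that is monotone, law-invariant, cash-additive and positively homogeneous, with $h$ continuous and $h(p)+h(1-p)\ne1$ for some $p$. Then Theorem~\ref{thm:main} remains true, and so do Corollaries~\ref{cor:finite} and~\ref{cor:pareto} and Theorem~\ref{thm:entropy}.
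\end{proposition}

\subsection{Open problems}

Our error bounds allow imprecision below a polynomial threshold, and for finite classes they allow answers reversed at a constant rate. They do not give optimal rates when the probability of a mistake increases gradually as the gap shrinks. In that model, the information in a question must be traded against its distinguishing power.

We also do not know whether Theorem~\ref{thm:power} has an analogue for smooth convex risk measures, for which the identities behind Proposition~\ref{prop:gates} are not available. Finally, it would be useful to know how many questions a deterministic fixed list needs for a general compact class.

\section{Concluding Remarks}\label{sec:concl}

A risk-neutral client with a known discount factor can only be asked on which side of a hyperplane her cost function lies. A client who applies a risk-averse convex risk measure recursively can be asked about any division of profiles into two compact sets. For such clients, the number of questions is governed by metric entropy alone, and the questions can be chosen before any answer is seen. What limits elicitation in this model is the size of the trees that a client can evaluate and the precision with which she does so.

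\appendix

\section{Related works}\label{app:related}

The model and the questions that motivate this paper come from \cite{CCJ}. Risk-sensitive IRL with coherent risk measures goes back to \cite{MSMP}, and the design of environments for a risk-neutral agent is studied in \cite{AJS}. Liu, Liu and Wei \cite{LLW} carry the approach of \cite{CCJ} over to finite families of distortion riskmetrics with noisy answers. They prove pairwise separation and exponential convergence of a Bayesian procedure. Other recent adaptive schemes concern utility functions \cite{CLX} and prospect-theoretic shortfall \cite{ZDX}. We are not aware of an earlier characterization of the sets of recursive preferences that one choice can separate.

Our plans are the temporal lotteries of Kreps and Porteus \cite{KP}, and an axiomatic basis for recursions of the form \eqref{eq:value} is given in \cite{BKL}. It is well known that such an agent acts as if she held pessimistic beliefs \cite{HS,Rus}. Lemma~\ref{lem:measure} is a finite-difference form of this duality. The use of side bets to screen agents whose beliefs depend on their types is due to Cr\'emer and McLean \cite{CM}. There the dependence comes from correlation with other agents. Here it is created by the designer.

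The closest results in spirit are in mechanism design without expected utility. Ahn, Zhang and Zhang \cite{AZZ} show that multi-stage lotteries approximately implement any allocation rule, monotone or not, for a recursive buyer with constant risk aversion. Zhang and Zhang \cite{ZZ} use repeated binary draws and the law of large numbers, and identify first-order risk aversion as the key condition for their mechanisms. Rivera Mora and Strack \cite{RMS} treat dynamically inconsistent agents. In \cite{AZZ,ZZ} the buyer reports a one-dimensional valuation, and risk deters misreports. In our setting the client sends one bit, the property being tested may depend on her entire preference, and smooth risk measures are included.

Corollary~\ref{cor:pareto} belongs with the results that confine Harsanyi's aggregation theorem \cite{Har} to linear preferences. See \cite{GTV} for choice under uncertainty and \cite{Zub} for stationary intertemporal preferences. The corollary is the special case of Theorem~\ref{thm:main} in which one set is a single point.

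Several standard tools enter Section~\ref{sec:rate}. That arbitrary binary queries have complexity equal to metric entropy is observed in \cite{KMT}. Our contribution is to realize such queries as choices. Random rounding is used in the same way in replicable learning \cite{ILPS}. The proof of Theorem~\ref{thm:spectral} combines the Moreau envelope \cite{Mor}, periodic quantization as in \cite{Bou}, and the folding construction of sawtooth functions as in \cite{Tel}. The exponent $2$ reflects the entropy of concave functions \cite{Bro}.

\section{Proofs}\label{app:proofs}

\subsection{A technical lemma}

\begin{lemma}\label{lem:tech}
\begin{itemize}
\item[(a)] For each profile, the values of the plans of length $T$ fill $[0,1-\gamma^T]$. The values of branches include $[0,\gamma)$, and they include all of $[0,1)$ if $\gamma\ge1/2$.
\item[(b)] Suppose that $\cU(\rho_n,\rho)\to0$, $s_n\to s\in(-1,1)$ and $q_n\to q$, with $q_n\in\partial\phi_{\rho_n,p}(s_n)$. Then $q\in\partial\phi_{\rho,p}(s)$.
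\item[(c)] If $\theta$ is risk-averse, there are $p\in(0,1)$ and a branch $R$ such that $\phi_{\rho,p}$ is not affine on any neighborhood of $v_\theta(R)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Consider the plan that gives $x_*$ in all $T$ periods with probability $p$, and $x_0$ in all periods otherwise. Its value $\rho((1-\gamma^T)\one_p)$ moves continuously from $0$ to $1-\gamma^T$. Hence plans take all values in $[0,1)$. Putting a sure $x_0$ or a sure $x_*$ in front gives branches with all values in $[0,\gamma)\cup[1-\gamma,1)$.

(b) Pass to the limit in $\phi_{\rho_n,p}(t)\ge\phi_{\rho_n,p}(s_n)+q_n(t-s_n)$, using uniform convergence.

(c) Suppose that, for every $p\in(0,1)$, the function $\phi_{\rho,p}$ is affine near every point of $[0,1)$. Then it is affine on an open interval containing $[0,1)$. By \eqref{eq:cx}, $\phi_{\rho,p}(t)\ge pt$ with equality at $t=0$, so its slope is $p$. By continuity at $t=1$, we get $\rho(\one_p)=p$. Now \eqref{eq:cx} gives $\rho=\bE$, a contradiction.

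Hence some $\phi_{\rho,p}$ fails to be affine near some $s\in[0,1)$. If $\rho$ is coherent, then $\phi_{\rho,p}$ is linear on $[0,1]$, so $s=0$. Otherwise $\gamma\ge1/2$. In both cases $s$ is the value of a branch, by (a).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:measure}}\label{pf:measure}

Write $\pi_j=(p_j,R_{j,1},R_{j,0})$, let $T_j$ be its length, and put $t_j=t_{\pi_j}(\theta)$. For $y\in\{0,1\}^j$, let $U_j^a(y)$ be the value of what remains of option $a$ after the first $j$ coins have been played with results $y$. Then $U_J^a(\omega)=\gamma^wv_\theta(P_\omega^a)\in[0,\eta]$, where $G_\omega=(P^\A_\omega,P^\B_\omega)$. By \eqref{eq:concat}, for $y\in\{0,1\}^{j-1}$,
\begin{equation}\label{eq:rec}
U_{j-1}^a(y)=v_\theta(R_{j,0})+\gamma^{T_j}U_j^a(y0)+\phi_{\rho,p_j}(s^a),\qquad s^a:=t_j+\gamma^{T_j}\big(U_j^a(y1)-U_j^a(y0)\big).
\end{equation}
The right-hand side is nondecreasing in $U_j^a(y0)$ and in $U_j^a(y1)$. It increases by $\gamma^{T_j}b$ when both increase by $b$. By backward induction, for each $j$ all the numbers $U_j^a(\cdot)$ lie in one interval of length $\eta$. Hence $|s^a-t_j|\le\eta$.

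The slope of a chord of a convex function lies between the one-sided derivatives at its endpoints. So there is $q(y)\in I_{\pi_j}^\eta(\theta)$ with
\[
\phi_{\rho,p_j}(s^\B)-\phi_{\rho,p_j}(s^\A)=q(y)\,(s^\B-s^\A).
\]
If $s^\A=s^\B$, any element of $I_{\pi_j}^\eta(\theta)$ will do. Put $\Delta_j=U_j^\B-U_j^\A$. Subtracting the two instances of \eqref{eq:rec} gives
\[
\Delta_{j-1}(y)=\gamma^{T_j}\big[q(y)\Delta_j(y1)+(1-q(y))\Delta_j(y0)\big].
\]
Let $\bQ_\theta$ have the conditional probabilities $q(y)$. Since $\Delta_0=D_G(\theta)$ and $\Delta_J(\omega)=\gamma^wD_{G_\omega}(\theta)$, iterating proves the lemma. \qed

\subsection{Proof of Proposition~\ref{prop:pair}}\label{pf:pair}

\textbf{(a)} Suppose that there is no such question. Since options can be swapped, no question has gaps of strictly opposite signs at $\theta$ and $\theta'$. Nor can a gap be positive at one profile and zero at the other: adding one sufficiently late occurrence of $x_*$ to option A would then make the signs strictly opposite. Thus the two profiles rank all plans in the same way. Hence $v_{\theta'}=\Gamma\circ v_\theta$ for a strictly increasing function $\Gamma$ on $[0,1)$, with $\Gamma(0)=0$ and $\Gamma(1-\gamma)=1-\gamma'$.

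Apply \eqref{eq:concat} to two one-period plans. By Lemma~\ref{lem:tech}(a),
\[
\Gamma(a+\gamma b)=\Gamma(a)+\gamma'\,\Gamma(b),\qquad a,b\in[0,1-\gamma].
\]
Taking $a=0$ gives $\Gamma(\gamma b)=\gamma'\Gamma(b)$. Therefore $\Gamma(a+s)=\Gamma(a)+\Gamma(s)$ for $a\in[0,1-\gamma]$ and $s\in[0,\gamma(1-\gamma)]$. With $s=(1-\gamma)/n$ and $n\ge1/\gamma$, we obtain $\Gamma(js)=(1-\gamma')j/n$ for $0\le j\le n$. By monotonicity, $\Gamma$ is linear on $[0,1-\gamma]$. The identity $\Gamma(\gamma b)=\gamma'\Gamma(b)$ now gives $\gamma=\gamma'$, so $\Gamma$ is the identity on $[0,1-\gamma]$. Any plan preceded by a long wait has its value in this interval. It follows that $v_\theta=v_{\theta'}$ on all plans.

Sure outcomes give $C=C'$. Lotteries over branches give $\rho(Z)=\rho'(Z)$ for every $Z$ with finitely many values in $[0,\gamma)$, or in $[0,1)$ if $\gamma\ge1/2$. If $\gamma<1/2$, both risk measures are positively homogeneous, and the equality extends to values in $[0,1)$ by scaling. Uniform approximation gives $\cU(\rho,\rho')=0$. So $\theta=\theta'$, a contradiction.

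\medskip
\noindent\textbf{(b)} Take $G=(P^\A,P^\B)$ from (a), and take $p$ and $R$ from Lemma~\ref{lem:tech}(c). Let $T$ be the length of $R$, and let $O$ be the branch that waits $T$ periods. Consider the coins
\[
\pi_+=(p,\ R*P^\B,\ O*P^\A),\qquad \pi_-=(p,\ R*P^\A,\ O*P^\B).
\]
By \eqref{eq:concat}, $t_{\pi_\pm}(\theta)=v_\theta(R)\pm\gamma^TD_G(\theta)$, and likewise for $\theta'$.

Suppose that there are $q_+\in I_{\pi_+}(\theta)\cap I_{\pi_+}(\theta')$ and $q_-\in I_{\pi_-}(\theta)\cap I_{\pi_-}(\theta')$. We have $t_{\pi_-}(\theta)<v_\theta(R)<t_{\pi_+}(\theta)$, and the convex function $\phi_{\rho,p}$ is not affine between these points. Hence $q_-<q_+$. On the other hand $t_{\pi_+}(\theta')<t_{\pi_-}(\theta')$, so the convexity of $\phi_{\rho',p}$ gives $q_+\le q_-$. This contradiction shows that one of the two coins has the required property. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

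\textbf{Necessity.} For fixed $\gamma$, the map $C\mapsto D_G(C,\bE,\gamma)$ is the restriction of a continuous linear functional. Suppose that $G$ separates $\cA$ from $\cB$. By compactness, for some $b>0$ this functional is at least $b$ on $\cA_\gamma$ and at most $-b$ on $\cB_\gamma$. These bounds pass to the closed convex hulls, which gives \eqref{eq:hull}.

For sufficiency, assume \eqref{eq:hull}. We may suppose that $\cA$ and $\cB$ are nonempty, since otherwise $G_+$ or $G_-$ works. Let $\cA^0$ and $\cB^0$ be the compact sets of their risk-neutral members.

\medskip
\noindent\textbf{Step 1: a question $G_0$ that separates $\cA^0$ from $\cB^0$.} We claim that for each $\gamma\in[0,1]$ there is a finitely supported signed measure $\xi$ on $\bX$, of total mass zero, with
\begin{equation}\label{eq:xi}
\textstyle\int C\,d\xi>0\ \text{ on }\cA_\gamma,\qquad \int C\,d\xi<0\ \text{ on }\cB_\gamma.
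\end{equation}
If one of these sets is empty, take $\xi=\pm(\delta_{x_*}-\delta_{x_0})$. Otherwise their closed convex hulls are disjoint compact subsets of the Banach space of continuous functions on $\bX$. The Hahn--Banach and Riesz theorems give a signed measure $\nu$ and a constant $a$ such that $\int C\,d\nu-a$ has the required signs and is bounded away from zero. Compact sets of costs are equicontinuous, so $\nu$ may be replaced by a finitely supported measure. Since $C(x_*)=1$ and $C(x_0)=0$, we obtain $\xi$ from $\nu-a\delta_{x_*}$ by adding a multiple of $\delta_{x_0}$.

The profiles in $\cA^0\cup\cB^0$ at which $\int C\,d\xi$ does not have the required strict sign form a compact set, and none of them has discount factor $\gamma$. So the same $\xi$ satisfies \eqref{eq:xi} for all nearby discount factors. Take a finite subcover of $[0,1]$, with measures $\xi_i$, and a subordinate continuous partition of unity $(g_i)$. Then $\sum_ig_i(\gamma)\int C\,d\xi_i$ is positive on $\cA^0$ and negative on $\cB^0$. By compactness, this remains true when the $g_i$ are replaced by sufficiently close polynomials. The sum then has the form $\sum_{t=0}^{T-1}\gamma^t\int C\,d\zeta_t$, where each $\zeta_t$ is finitely supported and has mass zero.

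After multiplying all the $\zeta_t$ by one small positive constant, we can write $\zeta_t=m_t^\B-m_t^\A$ with finitely supported probability measures $m_t^a$. Let option $a$ of $G_0$ draw its outcomes independently from $m_0^a,\dots,m_{T-1}^a$. At a risk-neutral profile its gap is $(1-\gamma)\sum_t\gamma^t\int C\,d\zeta_t$, as required.

\medskip
\noindent\textbf{Step 2: finitely many coins.} Choose $b\in(0,1)$ such that $D_{G_0}>b$ on $\cA^0$, $D_{G_0}<-b$ on $\cB^0$, and $1-\gamma\ge b$ on $\cA\cup\cB$. The sets
\[
\cA^1:=\{\theta\in\cA:D_{G_0}(\theta)\le b\},\qquad \cB^1:=\{\theta\in\cB:D_{G_0}(\theta)\ge-b\}
\]
are compact and consist of risk-averse profiles. If both are empty, $G_0$ separates $\cA$ from $\cB$. So assume that they are not.

By Proposition~\ref{prop:pair}(b), each pair $(\theta,\theta')$ in the compact set $(\cA^1\times\cB)\cup(\cA\times\cB^1)$ has a coin with $I_\pi(\theta)\cap I_\pi(\theta')=\emptyset$. By Lemma~\ref{lem:tech}(b) and \eqref{eq:lip}, this is an open condition on the pair. Hence finitely many coins $\pi_1,\dots,\pi_m$ serve all pairs. Define subsets of $[0,1]^m$ by
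\[
I(\theta):=\prod_{i=1}^mI_{\pi_i}(\theta),\qquad I^\eta(\theta):=\prod_{i=1}^mI_{\pi_i}^\eta(\theta),\qquad I(\cK):=\bigcup_{\theta\in\cK}I(\theta).
\]
Lemma~\ref{lem:tech}(b) shows that $I(\cK)$ is compact when $\cK$ is. By the choice of the coins, there is $\delta>0$ with
\begin{equation}\label{eq:far}
\dist\big(I(\cA^1),I(\cB)\big)>4\delta,\qquad \dist\big(I(\cA),I(\cB^1)\big)>4\delta.
\end{equation}
The distance to an empty set is infinite.

On $\cA\cup\cB$, both $\gamma$ and the $|t_{\pi_i}|$ are bounded away from $1$. So for large $w$ the hypothesis of Lemma~\ref{lem:measure} holds at all these profiles. We may also take $w$ so large that, for each $\cK\in\{\cA,\cB,\cA^1,\cB^1\}$,
\begin{equation}\label{eq:near}
\dist(q,I(\cK))\le\delta\qquad\text{for all }\theta\in\cK\text{ and }q\in I^{\gamma^w}(\theta).
\end{equation}
Otherwise there would be counterexamples $(\theta_w,q_w)$ for arbitrarily large $w$, all for the same $\cK$. Any limit point $(\theta,q)$ would satisfy $q\in I(\theta)\subset I(\cK)$, by Lemma~\ref{lem:tech}(b), and also $\dist(q,I(\cK))\ge\delta$. This is impossible.

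\medskip
\noindent\textbf{Step 3: the side bet.} Choose $n$ such that $\beta:=2me^{-2n\delta^2}<b/2$. Let $G$ be the question of Lemma~\ref{lem:measure} in which each of $\pi_1,\dots,\pi_m$ is played $n$ times, the wait is $w$, and the final questions are as follows. Let $f(\omega)\in[0,1]^m$ be the vector of frequencies of heads, and put
\[
G_\omega:=\begin{cases}
G_+&\text{if }\dist(f(\omega),I(\cB))>2\delta,\\
G_-&\text{if }\dist(f(\omega),I(\cB))\le2\delta\text{ and }\dist(f(\omega),I(\cA))>2\delta,\\
G_0&\text{otherwise.}
\end{cases}
\]
Fix $\theta\in\cA\cup\cB$. Let $\bar q_i(\omega)$ be the average, over the $n$ plays of $\pi_i$, of the conditional probabilities of heads under $\bQ_\theta$. Since each $I_{\pi_i}^{\gamma^w}(\theta)$ is an interval, $\bar q(\omega)\in I^{\gamma^w}(\theta)$. Moreover, $n(f_i-\bar q_i)$ is a sum of $n$ martingale differences, each confined to a predictable interval of length $1$. By the Azuma--Hoeffding inequality, the event $E=\{\|f-\bar q\|_\infty\le\delta\}$ has $\bQ_\theta(E)\ge1-\beta$. On $E$, by \eqref{eq:near}, $f$ is within $2\delta$ of $I(\cK)$ for each of the four sets $\cK$ that contains $\theta$. So on $E$ there are four cases.
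\begin{itemize}
\item If $\theta\in\cA^1$, then $G_\omega=G_+$ by \eqref{eq:far}.
\item If $\theta\in\cA\setminus\cA^1$, then $G_\omega\in\{G_+,G_0\}$, and $D_{G_0}(\theta)>b$.
\item If $\theta\in\cB^1$, then $G_\omega=G_-$ by \eqref{eq:far}.
\item If $\theta\in\cB\setminus\cB^1$, then $G_\omega\in\{G_-,G_0\}$, and $D_{G_0}(\theta)<-b$.
\end{itemize}
Thus, on $E$, the gap $D_{G_\omega}(\theta)$ is at least $b$ if $\theta\in\cA$ and at most $-b$ if $\theta\in\cB$. All gaps lie in $(-1,1)$. Hence $\bE_{\bQ_\theta}[D_{G_\omega}(\theta)]$ is at least $b-2\beta>0$ on $\cA$ and at most $-(b-2\beta)$ on $\cB$. By Lemma~\ref{lem:measure}, $G$ separates $\cA$ from $\cB$. \qed

\subsection{Proof of Proposition~\ref{prop:gates}}\label{pf:gates}

For depth $0$, let option A wait. Let option B wait, give $x_*$ in the first period, give $x_*$ in the second period, give $x$ in the first period, or give $x_*$ with probability $p$ in the first period, with $x_0$ in all other cases. The gaps are $1-\gamma$ times $0$, $1$, $\gamma$, $C(x)$ and $h(p)$, respectively. Swapping the options changes the sign.

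We now define operations on questions of equal horizon, and denote each question by its gap. Fix $w\ge1$ with $(1-\kappa)^w\le\kappa$, so that $\gamma^w\le1-\gamma$ on $\cC$.

\emph{Mixing.} Given two questions, define option $a$ of a new one as follows. With probability $p$, receive $x_*$, wait $w-1$ periods, and follow option $a$ of the first question. Otherwise, wait $w$ periods and follow option $a$ of the second. The first branch has value at least $1-\gamma$ and the second at most $\gamma^w$. So the first is always the worse, and by coherence it receives weight $h(p)$. The new gap is
\[
\mathsf M_p(D_1,D_2)=\gamma^w\big(h(p)D_1+(1-h(p))D_2\big).
\]

\emph{Adding.} Let $p_0=1/(2\lambda)$ and $r=h(p_0)$. By \eqref{eq:cx} and \eqref{eq:class}, $p_0\le r\le1/2$. With $s:=\gamma^{2w}r(1-r)$, we have
\[
\mathsf S(D_1,D_2):=\mathsf M_{p_0}\big(\mathsf M_{p_0}(0,D_1),\,\mathsf M_{p_0}(D_2,0)\big)=s\,(D_1+D_2).
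\]

\emph{Absolute value.} Let $k=2h(1/2)-1\ge\kappa$, so that $\phi_{\rho,1/2}(t)=(t+k|t|)/2$. Given a question with gap $D$, delay both options by $w$ periods. Keep the delayed option A, and replace option B by a fair coin between the two delayed options. The new gap is $\mathsf N(D)=\gamma^w(D+k|D|)/2$. With $g:=s\gamma^wk$, we obtain
\[
\mathsf{Abs}(D):=\mathsf S\big(\mathsf N(D),\mathsf N(-D)\big)=g|D|,\qquad
\mathsf{Id}(D):=\mathsf S\big(\mathsf M_{1/2}(D,-D),0\big)=gD.
\]

Finally, let $\chi:=2s^2g$. By \eqref{eq:class}, $1/K\le\chi\le1$. We have
\begin{align*}
\mathsf S\big(\mathsf{Id}(\mathsf S(D_1,D_2)),\ \mathsf{Id}(\mathsf S(D_1,D_2))\big)&=\chi\,(D_1+D_2),\\
\mathsf S\big(\mathsf{Id}(\mathsf S(D_1,D_2)),\ \mathsf{Abs}(\mathsf S(D_1,-D_2))\big)&=\chi\max(D_1,D_2).
\end{align*}
The minimum follows by changing signs. Each of these operations adds $7w$ periods and uses only two-way branching. Since $(1-\gamma)\chi^\ell>0$, the proposition follows by induction on $\ell$. \qed

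\subsection{Proof of Theorem~\ref{thm:entropy}}\label{pf:entropy}

Let $M=M_\cK(\varepsilon)$, and let $\theta_1,\dots,\theta_M$ be the centers of an optimal cover.

\textbf{(a)} A questionnaire with $n$ questions has at most $2^n$ possible estimates. If it succeeds, the open $\varepsilon$-balls around them cover $\cK$. Hence $n\ge N$.

Conversely, we show by induction that $n$ questions suffice if $\theta$ is known to lie in a compact set $\cK'\subset\cK$ covered by at most $2^n$ of the balls. For $n=0$, report the center. For $n\ge1$, split the balls into two groups of at most $2^{n-1}$, with unions $U$ and $V$. The sets $\cK'\setminus V$ and $\cK'\setminus U$ are compact and disjoint. By Theorem~\ref{thm:main}, some $G$ separates the first from the second. After answer A, the profile lies in the compact set $\cK'\cap\{D_G\ge0\}\subset U$. After answer B, it lies in $\cK'\cap\{D_G\le0\}\subset V$. This completes the induction.

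\medskip
\noindent\textbf{(b)} By compactness, $r_0:=\max_{\theta\in\cK}\min_id(\theta,\theta_i)<\varepsilon$. Choose $J\ge M/\delta$ distinct radii in $(r_0,\varepsilon)$, and choose $\eta>0$ such that any two differ by more than $2\eta$. Draw one of these radii, $r$, uniformly at random. The set
\[
\cK_r:=\{\theta\in\cK:|d(\theta,\theta_i)-r|\ge\eta\text{ for all }i\}
\]
is compact, and $\iota(\theta):=\min\{i:d(\theta,\theta_i)<r\}$ is locally constant on it. Each of the $N$ binary digits of $\iota-1$ therefore divides $\cK_r$ into two compact sets. Ask the $N$ questions supplied by Theorem~\ref{thm:main}. If $\theta\in\cK_r$, the answers reveal $\iota(\theta)$, and $\hat\theta=\theta_{\iota(\theta)}$ is at distance less than $\varepsilon$ from $\theta$. For a fixed $\theta$, each index $i$ excludes at most one radius. So $\theta\notin\cK_r$ with probability at most $M/J\le\delta$. \qed

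\subsection{Proof of Theorem~\ref{thm:spectral}}\label{pf:spectral}

\textbf{(a)} Fix an integer $n\ge2$ and put $u=(16\lambda+20)n^2$. Steps 1 and 2 are valid on all of $\cS^+$.

\emph{Step 1: sequences with small second differences.} Consider the Moreau envelope
\[
e(t):=\max_{p\in[0,1]}\big\{h(p)-\tfrac12(p-t)^2\big\}.
\]
The function $e$ is concave and $e(t)+t^2/2$ is convex. Hence, on a grid of step $1/n$, the second differences of $e$ lie in $[-n^{-2},0]$, and $e$ is within $n^{-2}/8$ of its linear interpolant. Also,
\[
h(p)=\min_{t\in[-\lambda,1]}\big\{e(t)+\tfrac12(p-t)^2\big\}.
\]
Indeed, every term on the right is at least $h(p)$, and equality holds at $t=p-s$, where $s\in[0,\lambda]$ is a supergradient of $h$ at $p$. For two profiles this gives
\begin{equation}\label{eq:moreau}
\|h-h'\|_\infty\le\max_{[-\lambda,1]}|e-e'|.
\end{equation}
For integers $j$ with $-\lambda n-1\le j\le n$, put
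\[
Y_j:=\max_{0\le i\le n^2}\big\{2n^4h(i/n^2)-(i-jn)^2\big\},
\]
where $i$ runs over integers. The function maximized in $e(j/n)$ is $(2\lambda+2)$-Lipschitz in $p$. Hence
\begin{equation}\label{eq:Y}
|Y_j-2n^4e(j/n)|\le(2\lambda+2)n^2.
\end{equation}
So the second differences of $(Y_j)$ are at most $2n^2+4(2\lambda+2)n^2=u/2$ in absolute value. For $j\le-\lambda n$ the maximum is attained at $i=0$, because $h(p)\le\lambda p$. The first two terms therefore do not depend on the profile.

We use two further sequences, namely $Y_j=(u/2)j^2z$ for $0\le j\le n$, with $z=c$ and with $z=\gamma$. For each of the three sequences and any two profiles, the differences $\Delta_j=Y_j(\theta)-Y_j(\theta')$ satisfy
\begin{equation}\label{eq:second}
|\Delta_j|\le u\ \text{ for the first two indices},\qquad |\Delta_{j+1}-2\Delta_j+\Delta_{j-1}|\le u.
\end{equation}

\emph{Step 2: ten questions per term.} Let $\langle y\rangle$ be the distance from $y$ to $10u\mathbb Z$. For each term $Y_j$ of each sequence and each $b\in\{0,\dots,9\}$, consider the function
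\[
F=u-\langle Y_j-bu\rangle.
\]
There are at most $Kn$ such functions. Call a list of answers, one for each $F$, \emph{admissible} for $\theta$ if it has A whenever $F(\theta)\ge1$ and B whenever $F(\theta)\le-1$.

Suppose that one list is admissible for both $\theta$ and $\theta'$. Given $j$, choose $b$ with $\langle Y_j(\theta)-bu\rangle\le u/2$. The corresponding answer is A, so $\langle Y_j(\theta')-bu\rangle<u+1$. Hence $\langle\Delta_j\rangle\le2u$, and so either $|\Delta_j|\le2u$ or $|\Delta_j|\ge8u$. If $|\Delta_{j-1}|$ and $|\Delta_j|$ are at most $2u$, then \eqref{eq:second} gives $|\Delta_{j+1}|\le7u$. By induction, $|\Delta_j|\le2u$ for all $j$.

For the last two sequences, $j=n$ gives $|c-c'|\le4n^{-2}$ and $|\gamma-\gamma'|\le4n^{-2}$. For the first, \eqref{eq:Y} gives $|e-e'|\le Kn^{-2}$ on the grid, and hence on $[-\lambda,1]$ by interpolation. By \eqref{eq:moreau}, $d(\theta,\theta')\le Kn^{-2}$.

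\emph{Step 3: each $F$ is an expression of depth at most $K\log n$.} This is clear for $y=Y_j-bu$. Also $|y|\le5u\,2^\ell$ for some integer $\ell\le K\log n$. Put $y_\ell=\max(y,-y)$ and
\[
y_{i-1}=\min\big(y_i,\ 5u\,2^i-y_i\big),\qquad i=\ell,\dots,1.
\]
By induction, $y_i\in[0,5u\,2^i]$ and $\langle y_i\rangle=\langle y\rangle$. Thus $y_0=\langle y\rangle$. The integer constants all have depth at most $K\log n$, and each step adds $2$ to the depth. This proves the claim.

Proposition~\ref{prop:gates} now gives, for each $F$, a question of horizon at most $K\log n$ whose gap is $F$ times a factor of at least $n^{-K}$. A client who answers correctly whenever $|D_G(\theta)|\ge n^{-K}$ thus gives answers that are admissible for her profile. Report any profile in $\cS$ for which they are admissible. Taking $n$ proportional to $N$ proves (a) for large $N$. For bounded $N$ the claim is trivial, since $d\le1$.

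\medskip
\noindent\textbf{(b)} Let $\psi(s)=\cos2\pi s-\cos4\pi s$ on $[0,1]$, and $\psi=0$ elsewhere. This function is $6\pi$-Lipschitz, and
\[
\int\psi(s)\,ds=\int s\psi(s)\,ds=0,\qquad \int\psi(s)^2\,ds=1,\qquad \int_0^{1/4}\psi(s)\,ds=\frac1{2\pi}.
\]
For $\omega\in\{-1,1\}^n$ define
\begin{equation}\label{eq:bumps}
\sigma_\omega(\alpha):=2\alpha+\frac1{10n}\sum_{i=1}^n\omega_i\,\psi(n\alpha-i+1).
\end{equation}
Since $6\pi<20$, this is an increasing density with values in $[0,2]$. Let $\rho_\omega$ be its SRM. The primitive of $\psi$ is bounded by $1/4$, so $h_\omega(1/2)\ge3/4-1/40$. With $c=\gamma=1/2$, these SRMs thus give $2^n$ profiles in $\cS$. If $\omega_i\ne\omega_i'$, then $h_\omega$ and $h_{\omega'}$ differ by $1/(10\pi n^2)$ at $p=1-(i-3/4)/n$. For $n=N+1$, two of the profiles give the same answers. The error is therefore at least $1/(20\pi(N+1)^2)$.

\medskip
\noindent\textbf{(c)} The class $\cS^+$ is compact by the Arzel\`a--Ascoli theorem. Let $F$ be one of the functions of Step 2 that come from $h$ or from $\gamma$. It is continuous, and it is constant on the risk-neutral profiles with a given discount factor. So the compact sets $\{F\ge1\}$ and $\{F\le-1\}$ in $\cS^+$ satisfy \eqref{eq:hull}, and some question separates them. By Step 2, this fixed list of at most $Kn$ questions determines $h$ and $\gamma$ within $Kn^{-2}$.

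For $a<b$, the sets $\{c\ge b\}$ and $\{c\le a\}$ also satisfy \eqref{eq:hull}. Take $a$ and $b$ to be the trisection points of the interval currently known to contain $c$. One answer then shortens this interval by the factor $2/3$. So $K\log n$ interactive questions locate $c$ within $n^{-2}$.

Finally, consider a fixed list of $N$ questions, and clients with $\rho=\bE$ and $\gamma=1/2$. Each gap is affine in $c$, so it vanishes identically or at no more than one point. There is therefore an open interval of costs, of length at least $1/(N+1)$, on which the answers may all coincide. The error is at least half of this length. \qed

\subsection{Proof of Theorem~\ref{thm:coherent}}\label{pf:coherent}

\textbf{Upper bound.} By Kusuoka's theorem \cite{Kus,JST}, a coherent risk measure is a supremum of mixtures of average values at risk, where the essential supremum is allowed as a limiting case. If $h(p)\le\lambda p$ for all $p$, each mixture obeys the same bound. It is then an SRM with spectrum $\sigma\le\lambda$.

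For $0\le Z\le1$, put $g_Z(p)=\int_{1-p}^1F_Z^{-1}(\alpha)\,d\alpha$. Write $\sigma$ as the integral over $y\in[0,\lambda]$ of the indicators of $\{\sigma>y\}$. These sets are intervals ending at $1$, so
\[
|\rho(Z)-\rho(Z')|\le\lambda\,\|g_Z-g_{Z'}\|_\infty\qquad\text{for all profiles in }\cC.
\]
The functions $g_Z$ are concave and $1$-Lipschitz, with values in $[0,1]$. By Bronshtein's theorem \cite{Bro}, such functions are covered by $\exp(K\varepsilon^{-1/2})$ balls of radius $\varepsilon$, for $0<\varepsilon\le1$. So there is a set of at most $\exp(K\varepsilon^{-1/2})$ variables with values in $[0,1]$ such that each $g_Z$ is within $\varepsilon/\lambda$ of $g_{Z'}$ for some $Z'$ in the set.

Round $c$, $\gamma$ and the values of $\rho$ on this set down to multiples of $\varepsilon$. Two profiles with the same rounded values are within $3\varepsilon$ of each other. Hence
\[
\log_2M_\cC(4\varepsilon)\le\exp(K\varepsilon^{-1/2}).
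\]
The class $\cC$ is complete, because its defining properties are preserved under uniform limits. It is therefore compact, and it consists of risk-averse profiles. Theorem~\ref{thm:entropy} gives the upper bound, both for interactive questionnaires and for random lists.

\medskip
\noindent\textbf{Lower bound.} Let $n=8\lceil\log_2(N+1)\rceil$. By the Gilbert--Varshamov bound, there is $\Omega\subset\{-1,1\}^n$ with $|\Omega|\ge2^{n/8}\ge N+1$ whose elements differ pairwise in at least $n/8$ coordinates. With $\sigma_\omega$ as in \eqref{eq:bumps}, let $Z_\omega$ have quantile function $\sigma_\omega/2$. Then $0\le Z_\omega\le1$, and
\[
\rho_{\omega'}(Z_\omega)=\frac12\int_0^1\sigma_{\omega'}\sigma_\omega=\frac23+\frac{\omega\cdot\omega'}{200\,n^3}.
\]
For distinct $\omega,\omega'\in\Omega$, it follows that $\rho_\omega(Z_\omega)-\rho_{\omega'}(Z_\omega)\ge1/(800n^2)$.

For each nonempty $W\subset\Omega$, the coherent risk measure $\rho_W=\max_{\omega\in W}\rho_\omega$, with $c=\gamma=1/2$, defines a profile in $\cC$. If $\omega\in W\setminus W'$, then $\rho_W(Z_\omega)-\rho_{W'}(Z_\omega)\ge1/(800n^2)$. We have thus found $2^{|\Omega|}-1>2^N$ profiles at mutual distance at least $1/(800n^2)$. Two of them give the same answers, so the error is at least $1/(1600n^2)$. \qed

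\subsection{Proof of Proposition~\ref{prop:nonconvex}}\label{pf:nonconvex}

For a new profile, $\phi_{\rho,p}$ has slope $1-h(1-p)$ on $[-1,0]$ and slope $h(p)$ on $[0,1]$. So, in the enlarged set, every $\phi_{\rho,p}$ is convex or concave. We keep the definition of $\partial\phi_{\rho,p}$ as the interval between the one-sided derivatives.

The proofs of \eqref{eq:concat}, \eqref{eq:lip}, Lemma~\ref{lem:tech}(a) and Proposition~\ref{prop:pair}(a) do not use convexity. The statement about chords in the proof of Lemma~\ref{lem:measure} also holds for concave functions. For Lemma~\ref{lem:tech}(b), pass to a subsequence along which the functions are all convex or all concave, and reverse the inequality in the second case. Lemma~\ref{lem:tech}(c) holds for a new profile with $v_\theta(R)=0$ and any $p$ such that $h(p)+h(1-p)\ne1$.

In the proof of Proposition~\ref{prop:pair}(b), keep $G$ if $\phi_{\rho,p}$ and $\phi_{\rho',p}$ are both convex or both concave. Otherwise replace it by $G_+$. In each case, $\theta$ forces a strict inequality between $q_+$ and $q_-$, while $\theta'$ forces the opposite weak inequality. The proof of Theorem~\ref{thm:main} uses no other property of the risk measures, and the other three results follow from it as before. \qed

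\end{document}
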